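# A Square-Root Disorder Threshold: When Deterministic One-Pass Inference in Logarithmic Memory Reduces to a Truncated Likelihood Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood expansion truncated to a fixed basis of order $m$ can be evaluated from $m$ running sums, and its efficiency is the fraction of the score that the basis captures. We ask whether any other use of the same memory does better. Take a regular one-parameter family of mutually absolutely continuous laws and an arbitrary deterministic one-pass algorithm with $(\beta+o(1))\log_2 n$ bits. An adversary who sees the i.i.d. sample may misplace $k$ of its $n$ observations. Efficiency is local and asymptotic, with the centre of the local neighbourhood disclosed after the pass.

The answer changes at $k=n^{1/2+o(1)}$. If $k=o(\sqrt n)$ and the model has a mean-square efficient estimator, then $\beta=1/2$ gives full efficiency. If $k/(\sqrt n\log n)\to\infty$, then *one* basis of order at most $\lfloor2\beta\rfloor$ bounds the algorithm's estimation and testing efficiency at *every* parameter value, and every such bound is attainable. In this regime a smooth model admits full efficiency in logarithmic memory exactly when it is a curved exponential family.

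For order-invariant classification among finitely many mutually absolutely continuous laws, the optimal error exponent is that of the best bases of order $\lfloor\beta\rfloor$. An example shows that this last result needs order invariance.

**Keywords:** captured-fraction functional; stochastic polynomials; streaming lower bounds; adversarial order; error exponents.

**Mathematics Subject Classification (2020):** 62F12 (primary); 62F05; 62B05; 62H30; 68Q17.

## 1 Introduction

The method of stochastic polynomials [15] replaces a sample by the sums of $m$ fixed functions. Zabolotnii [22] organizes its uses around one functional, the fraction of the score, log-ratio or log-density captured by the basis. The captured fraction $g$ of the score is the best local efficiency of estimators and tests formed linearly from those sums. This says how good a given basis is. It leaves open why one should accept a fixed basis at all.

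Small memory alone is no reason. A recursive estimator keeps one running number and can be fully efficient [6]. It lets early observations choose the score applied to later ones, so it depends on the data arriving in random order. We measure that dependence for all deterministic algorithms with logarithmic memory.

**Thesis.** Once slightly more than $\sqrt n\log n$ observations may be out of place, the captured fraction becomes a limit on every such algorithm. No observation has to be altered or lost. The algorithm may be nonlinear, order-dependent, time-varying and designed for the given $n$. Each $\frac12\log_2n$ bits buys one basis function, and nothing better can be bought with them.

**Relation to prior work.** The efficiency of a given basis is classical [9, 11], and so is the link between exact sufficiency and exponential families [14, 19]. Reductions of streaming algorithms to linear sketches are known for very long worst-case streams with deletions [7, 16]. Our streams have no deletions and must remain rearrangements of an i.i.d. sample. The main difficulty is to exploit the algorithm's forgetfulness without changing the law of the sample.

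**Contributions.**

- **C1.** *Above the threshold.* For the regular models of §3 we characterize the attainable profiles of local efficiency, with the sharp memory constant (Theorem 1).
- **C2.** *Below the threshold.* If the model has a mean-square efficient estimator, one counter is fully efficient under $o(\sqrt n)$ misplacements (Theorem 2).
- **C3.** *Fixed alternatives.* For order-invariant classifiers we determine the optimal error exponent. A basis function now costs $\log_2n$ bits (Theorem 3).
- **C4.** *Termination.* Above the threshold, a smooth model admits full efficiency in logarithmic memory exactly when its log-ratio expansion terminates in some basis (Corollary 1).

## 2 Related work

**Inference with finite memory.** This subject goes back to Hellman and Cover [12] and is surveyed in [1]. It mostly assumes random order. Guha and McGregor [10] study partly adversarial orders for quantile problems. Braverman, Garg and Woodruff [3] prove logarithmic memory bounds for the coin problem. We borrow from that line of work the idea of adding up information over geometric time scales.

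**Streaming and linear sketches.** Ganguly [7] and Li, Nguyen and Woodruff [16] reduce turnstile algorithms to linear sketches. Kallaugher and Price [13] show that the reduction can fail when stream length or intermediate values are restricted. Theorem 1 gives a reduction for short streams without deletions, at the level of statistical efficiency.

**Deterministic counting.** The closest lower bound is Wang's [21]. Approximating the counts of $q$ symbols within $n/(3(q-1))$ on all inputs requires $\Omega(n/q)^{q-1}$ states. There the alphabet is finite and the adversary chooses the whole input. In Theorem 1 the sample space is general, the adversary need only move $n^{1/2+o(1)}$ given observations, and the conclusion describes what survives at each memory budget.

**Standard tools.** Lemma 2 is a form of the maximal-correlation bound for subsamples [5]. Proposition 3 uses concentration in the manner of the blowing-up lemma [17]. Local asymptotic theory is taken from [20].

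## 3 The machine and the adversary

The sample space $\mathcal X$ is standard Borel.

**Definition 1 (Machine).** *A machine for sample size $n$ has a finite state set $\Sigma_n$, an initial state, and measurable updates $U_t:\Sigma_n\times\mathcal X\to\Sigma_n$ for $1\le t\le n$. Its state after reading a word $w$ is $s(w)$. A sequence of machines, one for each $n$, has* memory $\beta$ *if $|\Sigma_n|\le n^{\beta+o(1)}$.*

The clock and all computation are free. Machines for different $n$ need not be related. A machine is *order-invariant* if permuting $w$ never changes $s(w)$.

**Definition 2 (Disorder).** *For $x\in\mathcal X^n$, the set $\mathcal O_k(x)$ consists of the sequences obtained by removing at most $k$ entries of $x$ and reinserting them anywhere.*

**The model.** A model $\{P_\theta\}$ on an open interval $\Theta$ is *regular* if its laws are mutually absolutely continuous and it is differentiable in quadratic mean at each $\theta$, with score $S_\theta$ and information $0<I_\theta<\infty$. We write $\mathbb P_{\theta,h}$ for the law of an i.i.d. sample $X$ of size $n$ from $P_{\theta+h/\sqrt n}$.

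**Definition 3 (Efficiencies).** *Fix the machines and a sequence $k_n\le n$. The estimation efficiency is $e_{\rm est}(\theta)=1/(I_\theta R(\theta))$, where*

$$R(\theta)=\sup_{K>0}\ \limsup_{n\to\infty}\ \inf_{d:\Sigma_n\to\mathbb R}\ \sup_{|h|\le K}\ \mathbb E_{\theta,h}\max_{x\in\mathcal O_{k_n}(X)}\big(d(s(x))-h\big)^2 .$$

*A test is a set of rejecting final states. Its size is the $\mathbb P_{\theta,0}$-probability that some $x\in\mathcal O_{k_n}(X)$ is rejected. Its power is the $\mathbb P_{\theta,h}$-probability that all are. The testing efficiency $e_{\rm test}(\theta)$ is the supremum of the $e\ge0$ for which some $h>0$, some $\alpha\in(0,1)$ and some tests satisfy*

$$\limsup\ \text{size}\le\alpha,\qquad \liminf\ \text{power}\ge\Phi\big(h\sqrt{eI_\theta}-z_\alpha\big).$$

*Here $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\sup\emptyset=0$.*

As usual in local theory, the decoder $d$ and the test may depend on the centre $\theta$. The machine may not.

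## 4 One basis, read on three tasks

A *basis of order $m$* is a space $V=\operatorname{span}\{1,\varphi_1,\dots,\varphi_m\}$ of measurable functions. Let $\Pi_{V,\theta}$ be the orthogonal projection of $L^2(P_\theta)$ onto $V\cap L^2(P_\theta)$. We write $Pf=\int f\,dP$.

**Definition 4 (Readings of a basis).** *The captured fraction of the score and the captured Chernoff exponent are*

$$g_V(\theta)=\frac{\|\Pi_{V,\theta}S_\theta\|^2}{I_\theta},\qquad C_V(P,Q)=\sup_{f\in V,\ 0\le\tau\le1}-\log\max\big\{Pe^{-(1-\tau)f},\,Qe^{\tau f}\big\}.$$

The first is the functional of [22]. The second is the best Chernoff bound [4] on both errors of a rule that chooses $P$ when $\sum f(X_i)\ge0$.

*Table 1: What memory $\beta$ achieves.*

| Task | Setting | Optimum |
|---|---|---|
| Local estimation and testing | $k_n=o(\sqrt n)$, condition (1) | efficiency $1$ if $\beta\ge\frac12$ |
| Local estimation and testing | $k_n\gg\sqrt n\log n$ | $g_V$, order $\lfloor2\beta\rfloor$ |
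| Classification | order-invariant decision | $C_V$, order $\lfloor\beta\rfloor$ |

**Scope of the reduction.** We compare performance, and do not assert that a machine actually computes the sums. The force of the comparison is that $V$ does not depend on $\theta$.

## 5 Core theorems

### 5.1 Estimation and testing: the threshold

**Theorem 1 (Reduction to one basis).** *Let the model be regular, and let $k_n/(\sqrt n\log n)\to\infty$.*

*(a) For any machines with memory $\beta<\infty$ there is a basis $V$ of order at most $\lfloor2\beta\rfloor$ such that*

$$e_{\rm est}(\theta)\le g_V(\theta)\quad\text{and}\quad e_{\rm test}(\theta)\le g_V(\theta)\qquad\text{for every }\theta .$$

*(b) For any basis $V$ of order $m$ there are order-invariant machines with memory $m/2$ whose two efficiencies are at least $g_V(\theta)$ for every $\theta$.*

**Theorem 2 (Full efficiency below the threshold).** *Let the model be regular and $k_n=o(\sqrt n)$. Suppose there are estimators $T_L$, based on $L$ observations, that are mean-square efficient in the sense that*

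$$L\,\mathbb E_\theta\Big(T_L-\theta-\frac1{LI_\theta}\sum_{i\le L}S_\theta(X_i)\Big)^2\to0\qquad\text{for every }\theta.\tag{1}$$

*Then there are machines with memory $1/2$ whose two efficiencies equal one for every $\theta$.*

We give the two constructions first. Theorem 1(a) is proved in §§5.2–5.4.

**Lemma 1 (Decoding).** *Fix $\theta$ and a centered $\psi\in L^2(P_\theta)$ with $\langle\psi,S_\theta\rangle=1$. Suppose some decoders $d_n$ satisfy*

$$\max_{x\in\mathcal O_{k_n}(X)}\Big|d_n(s(x))-n^{-1/2}\sum_i\psi(X_i)\Big|\to0$$

*in $\mathbb P_{\theta,0}$-probability. Then both efficiencies at $\theta$ are at least $1/(I_\theta\|\psi\|^2)$.*

*Proof.* Let $h_n\to h$. By contiguity the approximation also holds under $\mathbb P_{\theta,h_n}$. By Le Cam's third lemma the normalized sum then tends in law to $\mathcal N(h,\|\psi\|^2)$. For estimation, clip $d_n$ to $[-K,K]$, which makes the loss bounded. For testing, reject when $d_n>z_\alpha\|\psi\|$. □

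*Proof of Theorem 1(b).* Put $q=\lceil\log n\rceil$ and $\zeta_n=\lfloor q\varphi\rfloor1\{|\varphi|\le q\}\in\mathbb Z^m$. The machine stores $\sum\zeta_n(x_i)$ modulo $\lceil q^3\sqrt n\rceil$ in each coordinate. Under $P_\theta$ the unreduced sum is within $O_P(q^2\sqrt n)$ of its mean. The decoder therefore recovers it with probability tending to one.

If $g_V(\theta)>0$, write $\psi=\Pi_{V,\theta}S_\theta/\|\Pi_{V,\theta}S_\theta\|^2=\xi^\top\varphi+\text{const}$. Since $\xi^\top\zeta_n/q\to\xi^\top\varphi$ in $L^2(P_\theta)$, Lemma 1 applies. □

*Proof of Theorem 2.* We first simplify $T_L$ while preserving (1). The variables $L(T_L-\theta)^2$ are asymptotically uniformly integrable, so we may clip $T_L$ to $[-L,L]$. Take compact intervals $\Theta_L\uparrow\Theta$. The family $\{P_\theta^{\otimes L}:\theta\in\Theta_L\}$ is compact in total variation. Hence $T_L$ can be approximated within $1/L$ in all their $L^2$ norms by a function, also bounded by $L$, that sees each observation only through a finite partition. Finally, round its values to multiples of $1/L$.

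Let $L=L_n\to\infty$ so slowly that $L\le\log n$, $L^2k_n=o(\sqrt n)$, and there are $n^{o(1)}$ sequences of $L$ cells. The machine stores the cells of the last $L-1$ observations, and the integer $LA(x)$ modulo $\lceil L^2\sqrt n\rceil$, where

$$A(x)=\sum_iT_L(x_i,\dots,x_{i+L-1}).$$

Moving $k_n$ entries changes $A$ by $O(L^2k_n)=o(\sqrt n)$. In the original order, the remainders in (1) form an $L$-dependent sequence with variances $o(1/L)$. Their sum has variance $o(n)$, so

$$A(X)-\mathbb E_{\theta,0}A(X)=I_\theta^{-1}\sum_iS_\theta(X_i)+o_P(\sqrt n).$$

The decoder again recovers the unreduced counter, and Lemma 1 applies with $\psi=S_\theta/I_\theta$. The classical information bounds exclude efficiencies above one. □

### 5.2 The switching proposition

Until the end of §5.4, assume the hypotheses of Theorem 1(a) and put $m=\lfloor2\beta\rfloor$. We construct short words that lead to the same state but differ in composition by order $\sqrt n$, in all but $m$ directions.

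Fix probability measures $\lambda_0,\dots,\lambda_M$ on $\mathcal X$. A *letter* is an observation carrying a label in $\{0,\dots,M\}$, which the machine ignores. The *type* $c(w)\in\mathbb Z_+^{M+1}$ counts the labels of $w$. A random word is *fresh* if, given its labels, its observations are independent and label $i$ has law $\lambda_i$. Put

$$H=\Big\{v\in\mathbb R^{M+1}:\sum_iv_i=0\Big\},\qquad v\lambda=\sum_iv_i\lambda_i\quad(v\in\mathbb R^{M+1}).$$

Let $a>0$, let $C$ be a type with $\min_iC_i\ge an$, and let $F$ be a symmetric function of words of type $C$ with $|F|\le1$. For $|w|\le an/2$ define $\bar F(w)=\mathbb EF(wZ)$, where $Z$ is fresh of type $C-c(w)$.

**Lemma 2 (Hiding).** *If $Y$ is fresh of length $\ell$ and $|w|+\ell\le an/2$, then*

$$\mathbb E\bar F(wY)=\bar F(w),\qquad \mathbb E\big(\bar F(wY)-\bar F(w)\big)^2\le\frac{4\ell}{an}.$$

*Proof.* Condition on the labels of $Y$. The word $Z$ contains at least $an/(4\ell)$ disjoint subwords $Y_i$ of type $c(Y)$, and $\mathbb E[F(wZ)\mid Y_i]=\bar F(wY_i)$. This gives the identity. Centered functions of different $Y_i$ are orthogonal. By Bessel's inequality the variances of the $\bar F(wY_i)$ sum to at most one. □

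**Proposition 1 (Switching).** *There are a subspace $N\subseteq H$ of codimension at most $m$ and a subsequence of sample sizes with the following property. For all $v\in N$, $K>0$ and $a>0$ there are a random word $W$ and random words $W_h$, $|h|\le K$, each jointly distributed with $W$. All have the same deterministic length $k\le k_n$, with $k=o(n)$, and uniformly in $h$:*

*(i) $s(W_h)=s(W)$;*

*(ii) $\mathbb E\,|c(W_h)-c(W)-h\sqrt n\,v|=o(\sqrt n)$;*

*(iii) $\sup_{C,F}\mathbb E\,|\bar F(W_h)-\bar F(\emptyset)|=o(1)$.*

Property (iii) says that, inside a large sample of given type, $W_h$ cannot be told from fresh letters.

*Proof.* If $M\le m$, take $N=\{0\}$ and empty words. Assume $M>m$. By decreasing $k_n$ we may assume $k_n\le\sqrt n\log^2n$. Fix $\gamma\in(2\beta,m+1)$ and a large integer $r$, chosen in Step 3.

*Step 1: a word that fluctuates at every scale.* Put $b_j=r^j\lceil\log n\rceil$. Let $J$ be the largest index with $b_J\le\sqrt n/\log n$, so that $J\log r\sim\frac12\log n$. Take $\lfloor k_n/(Jb_J)\rfloor$ complete $r$-ary trees of height $J$.

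Leaves have height zero and carry no letters. A node of height $j\ge1$ carries a fresh block of length $b_j$ and type $b_{j-1}z$. Here $z$ is uniform on $\Delta_r=\{z\in\mathbb Z_+^{M+1}:\sum z_i=r\}$, and labels appear in increasing order. Blocks are independent. The word $W$ lists them in depth-first order, each node before its descendants.

Every positive height carries the same number $L\sim k_n/J$ of letters. Thus $k=JL\le k_n$ and

$$\varepsilon:=\sqrt n/L\to0 .$$

If $c$ is the total type of a fixed set of blocks in a subtree of height $j$, then

$$\mathbb E|c-\mathbb Ec|^2\le\sum_{i=1}^jr^{j-i}b_i^2\le2b_j^2,\qquad\mathbb E|c-\mathbb Ec|^4=O(b_j^4).\tag{2}$$

Both bounds hold because the summands are independent and a block type at height $i$ has norm at most $b_i$.

*Step 2: a scale at which little is remembered.* Let $W_{<u}$ be the part of $W$ before node $u$. For a leaf $y$, let $y_j$ be its ancestor of height $j$, with $y_0=y$. Write MI for mutual information. The chain rule gives

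$$\sum_{j=1}^J\operatorname{MI}\big(s(W_{<y});\,W_{<y_{j-1}}\,\big|\,W_{<y_j}\big)\le\log|\Sigma_n|.$$

Average over leaves. We obtain a height $j$, and a leaf $y(u)$ below each node $u$ of that height, for which the average over $u$ of the $j$th term is at most $(2\beta+o(1))\log r$. These choices are deterministic.

Let the *window* $Y_u$ consist of the letters from the start of $u$ up to $y(u)$. There are $L/b_j$ windows. They are disjoint, and each has length at most $jb_j$. Split $Y_u=A_uB_u$ just before the node $y(u)_{j-1}$. Then $A_u$ contains the block of $u$, and $B_u$ lies in a subtree of height $j-1$.

If the machine enters the window in state $\sigma$, it leaves in a state $t=t_\sigma(Y_u)$. Put $\iota_u(\sigma)=\operatorname{MI}(t_\sigma(Y_u);A_u)$ and $\sigma_u=s(W_{<u})$. Since $Y_u$ is independent of $W_{<u}$,

$$\operatorname{avg}_u\mathbb E\,\iota_u(\sigma_u)\le(2\beta+o(1))\log r.\tag{3}$$

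*Step 3: all but $m$ directions are blurred.* For fixed $\sigma$, let $Y_u'$ be a conditionally independent copy of $Y_u$ given $t$. The two words are exchangeable and lead to the same state. Define

$$D_u=\frac{c(Y_u')-c(Y_u)}{b_j}\in H,\qquad\Gamma_u(\sigma)=\mathbb E\,D_uD_u^\top .$$

By (2), $\mathbb E|D_u|^4=O(1)$ uniformly in $\sigma$. Let $\operatorname{low}(\Gamma)$ be the minimum of $\operatorname{tr}(Q\Gamma)$ over orthogonal projections $Q$ onto $(m+1)$-dimensional subspaces of $H$. This function is continuous and concave, and it is nonnegative on positive semidefinite matrices. We claim that, for large $r$,

$$\iota_u(\sigma)\le\gamma\log r\quad\Longrightarrow\quad\operatorname{low}(\Gamma_u(\sigma))\ge r^{-2}.\tag{4}$$

Suppose $\operatorname{tr}(Q\Gamma_u(\sigma))<r^{-2}$. Then $\mathbb E|Qc(Y_u)-\mathbb E[Qc(Y_u)\mid t]|^2\le b_{j-1}^2/2$. Applying (2) to $B_u$, we find a function $f$ with $\mathbb E|Qc(A_u)-f(t)|^2\le5b_{j-1}^2$. The event

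$$|Qc(A_u)-f(t)|\le b_{j-1}\log r$$

therefore has probability at least $1-5/\log^2r$.

Under the product of the laws of $t$ and $A_u$, condition on everything except the block of $u$. The same event then has probability at most

$$\sup_x\mathbb P(|Qz-x|\le\log r)\le c_M\Big(\frac{\log r}{r}\Big)^{m+1}.$$

Indeed, $|\Delta_r|\ge r^M/M!$, and by comparison of volumes only $O(r^{M-m-1}\log^{m+1}r)$ of its points qualify. Data processing for relative entropy gives

$$\iota_u(\sigma)\ge\Big(1-\frac5{\log^2r}\Big)\log\frac{(r/\log r)^{m+1}}{c_M}-\log2 .$$

Fix $r$ so large that this exceeds $\gamma\log r$. This proves (4).

Put $\bar\Gamma=\operatorname{avg}_u\Gamma_u(\sigma_u)$, a bounded function of $W$. By (3), (4), Markov's inequality and concavity,

$$\liminf\mathbb E\operatorname{low}(\bar\Gamma)\ge(1-2\beta/\gamma)r^{-2}>0 .$$

Pass to a subsequence along which $\bar\Gamma$ converges in law. The support of the limit contains a matrix $\Gamma$ with $\operatorname{low}(\Gamma)>0$. Its range $N$ has codimension at most $m$ in $H$.

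*Step 4: switching.* Write $v=\Gamma\xi$. Given $W$, draw the alternatives $Y_u'$ independently, using the entrance states $\sigma_u$. Form $W_h$ by replacing $Y_u$ with $Y_u'$, independently for each $u$, with probability

$$p_u=\min\{1,\ 2\varepsilon(h\,\xi^\top D_u)_+\}.$$

Each replacement preserves the exit state of its window, so (i) holds.

Reveal blocks, alternatives and coins in reading order. Given the past, $(Y_u,Y_u')$ is an exchangeable pair of fresh words. In particular $D_u$ is symmetric, so $\mathbb E[2(h\xi^\top D_u)_+D_u\mid\text{past}]=h\Gamma_u(\sigma_u)\xi$. Use $(x-1)_+\le x^2$ and the fourth-moment bound. The change of type in window $u$ then has conditional mean

$$b_j\big(\varepsilon h\,\Gamma_u(\sigma_u)\xi+O(\varepsilon^2)\big)$$

and conditional second moment $O(\varepsilon b_j^2)$. Sum over the $L/b_j$ windows and use orthogonality of martingale differences:

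$$\mathbb E\,|c(W_h)-c(W)-h\sqrt n\,\bar\Gamma\xi|=O\big(\varepsilon\sqrt n+(\sqrt n\,b_J)^{1/2}\big)=o(\sqrt n).\tag{5}$$

*Step 5: the switches are hidden.* Follow $\bar F$ along $W_h$, and let $w$ be the part already read. By Lemma 2, a gap of length $\ell$ outside the windows contributes an increment with conditional mean zero and second moment at most $4\ell/(an)$.

For a window of length $\ell$, put $\eta=\bar F(wY_u)-\bar F(w)$ and $\eta'=\bar F(wY_u')-\bar F(w)$. The increment is one of these, so its conditional second moment is at most $8\ell/(an)$. Its conditional mean is $\mathbb E[p_u(\eta'-\eta)\mid\text{past}]$, which is $O(\varepsilon\sqrt{jb_j/n})$ by Cauchy–Schwarz. Hence, uniformly in $C$, $F$ and $h$,

$$\mathbb E\,|\bar F(W_h)-\bar F(\emptyset)|\le\sqrt{\frac{8k}{an}}+O\Big(\frac L{b_j}\,\varepsilon\sqrt{\frac{jb_j}n}\Big)=O\Big(\sqrt{\frac kn}+\sqrt{\frac j{b_j}}\Big)=o(1),\tag{6}$$

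because $j/b_j\le1/\log n$.

Finally, condition everything on $\{\|\bar\Gamma-\Gamma\|<\delta_n\}$, an event determined by $W$. For a fixed radius its probability stays bounded away from zero. If $\delta_n\to0$ slowly enough, the bounds $o(\sqrt n)$ in (5) and $o(1)$ in (6) survive the conditioning. They give (ii) and (iii). □

### 5.3 From switching to loss of information

Put $e(\theta)=I_\theta\max\{e_{\rm est}(\theta),e_{\rm test}(\theta)\}$.

**Proposition 2 (Switchable directions are lost).** *Suppose every $\lambda_i$ has a bounded density with respect to $P_\theta$. For $v\in N$ let $\rho=d(v\lambda)/dP_\theta$. Then $e(\theta)\le\|S_\theta-\rho\|^2$ in $L^2(P_\theta)$.*

*Proof.* Write $P=P_\theta$ and fix $K$. Take a bounded $f$ with $Pf=0$, and put $Q_h=(1+hf/\sqrt n)P$. Quadratic-mean differentiability and subadditivity of squared Hellinger distance give

$$\limsup_n\sup_{|h|\le K}\|\mathbb P_{\theta,h}-Q_h^{\otimes n}\|_{\rm TV}\le K\|S_\theta-f\|.\tag{7}$$

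Choose $a>0$ with $4a\sum_i\lambda_i\le P$. For large $n$,

$$Q_h=2a\sum_i\lambda_i+a_*\lambda_{*,h},$$

where $a_*=1-2a(M+1)\ge\frac12$ and $\lambda_{*,h}$ is a probability measure. With an extra label $*$, a $Q_h$-sample is a fresh word whose labels are i.i.d. with law $\pi=(2a,\dots,2a,a_*)$.

*The simulated stream.* Take $W$ and $W_h$ from Proposition 1. Given them, let $Z$ be a fresh word of length $n-k$ whose labels are i.i.d. with law

$$\pi'=\frac{n\pi-c(W)-h\sqrt n\,v}{n-k}.$$

Here $c(W)$ and $v$ have zero $*$-coordinate. Note that $\pi'\to\pi$ uniformly.

Conditionally, the type $C$ of $W_hZ$ is a shifted multinomial with $n-k\sim n$ trials. By (ii) its mean is $n\pi+o_P(\sqrt n)$. By the multinomial local limit theorem, the expected total variation distance between this conditional law and $\operatorname{Mult}(n,\pi)$ tends to zero. At a cost $o(1)$ we may thus take $C\sim\operatorname{Mult}(n,\pi)$ independent of $W_h$.

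With probability tending to one, $\min_iC_i\ge an$. Apply (iii) after averaging over the letters labelled $*$. Every symmetric function bounded by one then has the same expectation on $W_hZ$ as on a $Q_h$-sample, up to a uniform $o(1)$.

Insert the letters of $W_h$ into $Z$ at uniformly random positions, and call the result $X^*$. Since $Z$ is conditionally exchangeable, $X^*$ has the law of a uniform shuffle of $W_hZ$. Therefore, uniformly in $h$,

$$\|\operatorname{Law}(X^*)-Q_h^{\otimes n}\|_{\rm TV}\to0,\qquad W_hZ\in\mathcal O_k(X^*).\tag{8}$$

*The information in that stream.* By (i), the final state is $s(W_hZ)=s(WZ)$. It is a statistic of the experiment that reveals $W$ and the unlabelled observations of $Z$. The law of $W$ does not depend on $h$. Given $W$, those observations are i.i.d. with law

$$\frac{nP-c(W)\lambda+h\sqrt n\,(f-\rho)P}{n-k}.$$

Its $P$-density is affine in $h$ and equals $1+o(1)$ uniformly. The Fisher information about $h$ therefore tends uniformly to $\mathcal I=\|f-\rho\|^2$. Since $f-\rho$ is bounded, the log-likelihood ratio of $h$ against $0$ tends under $0$ to $\mathcal N(-h^2\mathcal I/2,\,h^2\mathcal I)$.

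The van Trees inequality [8] bounds the Bayes quadratic risk below by the reciprocal of the sum of the average Fisher information and the information of the prior. The prior $K^{-1}\cos^2(\pi h/(2K))$ on $[-K,K]$ has information $\pi^2/K^2\le10/K^2$. Decoders may be clipped to $[-K,K]$, so that the loss is at most $4K^2$. By (7) and (8),

$$R(\theta)\ge\frac1{\|f-\rho\|^2+10/K^2}-4K^3\|S_\theta-f\| .$$

Let $f\to S_\theta$ and then $K\to\infty$. This proves the bound for estimation.

For testing take $K=h$. By (7), (8) and the Neyman–Pearson lemma, tests of limiting size at most $\alpha$ have lower limiting power at most $\Phi(h\|f-\rho\|-z_\alpha)+h\|S_\theta-f\|$. Again let $f\to S_\theta$. □

### 5.4 One basis for all parameter values

*Proof of Theorem 1(a).* Proposition 2 with $v=0$ gives $e(\theta)\le I_\theta$. Let $\mathcal K_\theta$ be the ball of centered $\psi\in L^2(P_\theta)$ with $\|S_\theta-\psi\|^2\le I_\theta-e(\theta)$. With the weak topologies, $\mathcal K=\prod_\theta\mathcal K_\theta$ is nonempty and compact.

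It suffices to find $(\psi_\theta)\in\mathcal K$ spanning at most $m$ dimensions modulo constants. Their span $V$, with constants included, then satisfies

$$I_\theta\,g_V(\theta)\ge I_\theta-\|S_\theta-\psi_\theta\|^2\ge e(\theta).$$

Fix a finite $T\subset\Theta$. Let $\mathcal M_T$ be the space of signed measures of total mass zero that have bounded density with respect to every $P_\theta$, $\theta\in T$. Let $E\subset\mathcal M_T$ be a nonzero finite-dimensional subspace. Take as $\lambda_0,\dots,\lambda_M$ the normalized positive and negative parts of a basis of $E$. Then $E\subseteq\{v\lambda:v\in H\}$.

Let $N$ be given by Proposition 1. For $\theta\in T$, let $\psi_\theta$ be the residual of $S_\theta$ after projection onto $\{d(v\lambda)/dP_\theta:v\in N\}$. Proposition 2 gives $\|\psi_\theta\|^2\ge e(\theta)$, so $\psi_\theta\in\mathcal K_\theta$ by Pythagoras. Also $\int\psi_\theta\,d(v\lambda)=0$ for $v\in N$. Hence the functionals $\mu\mapsto\int\psi_\theta\,d\mu$, $\theta\in T$, have rank at most $m$ on $E$.

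This rank condition is the vanishing of minors with weakly continuous entries. It defines a nonempty closed subset of $\mathcal K$, which shrinks as $E$ grows. By compactness, the set $\mathcal C_T$ where the rank on all of $\mathcal M_T$ is at most $m$ is nonempty and closed.

The measure $\min_{\theta\in T}P_\theta$ has the same null sets as the model. A linear combination of the $\psi_\theta$, $\theta\in T$, that annihilates $\mathcal M_T$ is therefore constant. So $\mathcal C_T$ is exactly the set where these functions span at most $m$ dimensions modulo constants. The sets $\mathcal C_T$ shrink as $T$ grows, and compactness gives a point in all of them. □

**Remark.** The adversary in this proof only moves observations to the front of the stream. The proof also uses no structure on $\Theta$. It applies to any collection of paths that are differentiable in quadratic mean at mutually absolutely continuous laws, such as all directions of a multiparameter model.

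### 5.5 Classification

Let $P_1,\dots,P_G$, $G\ge2$, be mutually absolutely continuous. A *classifier* is a machine with a map from final states to classes. Let $\operatorname{err}_n$ be its largest error probability over the $G$ i.i.d. laws. Define

$$E_m=\sup_{V\text{ of order}\le m}\ \min_{a\ne b}C_V(P_a,P_b).$$

**Theorem 3 (Optimal exponent).** *If classifiers have memory $\beta<\infty$ and their decisions are invariant under permutations of the sample, then*

$$\limsup_n-\frac1n\log\operatorname{err}_n\le E_{\lfloor\beta\rfloor}.$$

*For every $\delta>0$, some such classifiers satisfy $\liminf_n-\frac1n\log\operatorname{err}_n\ge E_{\lfloor\beta\rfloor}-\delta$.*

The converse needs displacements of order $n$. They come from a different collision argument.

**Proposition 3 (Macroscopic collisions).** *Consider order-invariant machines with memory $\beta$, and fix $\lambda_0,\dots,\lambda_M$. Every subsequence has a further subsequence and a subspace $N\subseteq H$ of codimension at most $\lfloor\beta\rfloor$ with the following property. Let $p,p'$ be strictly positive probability vectors with $p'-p\in N$. Then there are types $np+o(n)$ and $np'+o(n)$ of total $n$, and a final state that fresh words of either type reach with probability $e^{-o(n)}$.*

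*Proof.* Put $m=\lfloor\beta\rfloor$ and $\ell=\lfloor n/\log^2n\rfloor$. Choose $\eta>0$ with $(1-\eta)(m+1)>\beta$.

By order invariance, observations with the same one-letter state are interchangeable in every position. Identify them. From each $\lambda_i$ discard the atoms of mass below $1/(n^2|\Sigma_n|)$ and renormalize. This increases the probability of any event by a factor at most two. We may thus assume that the alphabet is finite and all atoms have mass at least $n^{-O(1)}$.

*Step 1: relations.* Call $(w,v)$ a *relation* if $|w|\le\ell$, $v\in H\cap\mathbb Z^{M+1}$, $n^\eta\le|v|_1\le2\ell$, and

$$\mathbb P\big(s(wY)=s(wY')\big)\ge n^{-2M}\tag{9}$$

for independent fresh words $Y,Y'$ of types $v^-,v^+$.

For large $n$, every fixed rational subspace $E\subseteq H$ of dimension $m+1$ contains such a $v$. Indeed, the translate of $E$ through a central type of total $\ell$ contains an $n^\eta$-separated set of types of size at least $c_E(\ell n^{-\eta})^{m+1}>|\Sigma_n|$. Draw independent infinite rows of observations, row $i$ from $\lambda_i$. To a type $c$ assign the word using the first $c_i$ entries of row $i$. Two of these words always reach the same state. Some fixed pair $c,c'$ therefore collides with probability at least $n^{-2M}$. Put $v=c'-c$ and fix a best value $w$ of the common part of the two words.

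Start with $N=\{0\}$. While its codimension exceeds $m$, choose such an $E$ with $E\cap N=\{0\}$. Pass to a subsequence on which the resulting $v/|v|_1$ converges, and add the limit to $N$. This yields at most $M$ relations $(w_j,v_j)$ whose normalized limits $\bar v_j$ span $N$. Let $w$ be the concatenation of the $w_j$. By order invariance, (9) holds for every $v_j$ with this one word $w$.

*Step 2: repeating a relation.* Put $n'=n-(M+1)\ell$. On the states $s(wy)$ with $|y|=n'$, use the graph metric in which two states are adjacent if they have representatives $y$ differing in one letter. Let $\mu_c$ be the law of $s(wY)$ for fresh $Y$ of type $c$, and let $d_1$ be the corresponding Wasserstein distance. For $v=\pm v_j$ and $c\ge v^-$ of total $n'$,

$$d_1(\mu_c,\mu_{c+v})\le\sqrt{M|v|_1\log n}.\tag{10}$$

To see this, give both words a common part $y_0$ of type $c-v^-$, and condition on it. The distance between $s(wYy_0)$ and $s(wY'y_0)$ changes by at most one when one of $|v|_1$ independent letters changes. If its mean is $x$, McDiarmid's inequality [18] bounds the probability that it vanishes by $\exp(-2x^2/|v|_1)$. Comparison with (9) gives (10).

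After changing signs, write $p'-p=\sum_j\alpha_j\bar v_j$ with $\alpha_j\ge0$. Choose a type $c(0)=n'p+O(1)$ of total $n'$ and put

$$c(u)=c(0)+\sum_j\big\lfloor un'\alpha_j/|v_j|_1\big\rfloor v_j,\qquad0\le u\le1 .$$

Uniformly, $c(u)=n((1-u)p+up')+o(n)$. Thus (10) applies to every single step along this path, and

$$d_1(\mu_{c(0)},\mu_{c(1)})=O\big(n^{1-\eta/2}\sqrt{\log n}\big)\le\ell/2 .$$

*Step 3: an exact collision.* Under an optimal coupling the distance is at most $\ell$ with probability at least $\frac12$. Hence there are states $t,t'$ within distance $\ell$ such that $\mu_{c(0)}(t)$ and $\mu_{c(1)}(t')$ are at least $1/(2|\Sigma_n|^2)$.

Join them by a shortest path $t=t_0,\dots,t_q=t'$, whose $i$th edge replaces a letter $x_i$ by $x_i'$. Write $t\cdot z$ for the state after appending $z$. Order invariance gives $t_{i-1}\cdot x_i'=t_i\cdot x_i$, and hence

$$t\cdot x_1'\cdots x_q'=t'\cdot x_1\cdots x_q .$$

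Pad both words with the same letters to length $n$. Each now has $n-n'=O(n/\log^2n)$ prescribed letters, including $w$. Fresh letters with suitable labels reproduce them with probability $n^{-O(n-n')}=e^{-o(n)}$. □

*Proof of Theorem 3.* Put $m=\lfloor\beta\rfloor$. For attainability, choose a nearly optimal basis and nearly optimal $(f,\tau)$ for each pair of classes. Replace $\varphi$ by $q^{-1}\lfloor q\varphi\rfloor1\{|\varphi|\le q\}$. By dominated convergence, a large fixed $q$ changes the exponential moments arbitrarily little. The exact sums need $O(n^m)$ states. Output the class that wins all its pairwise tests, if there is one. Markov's inequality and a union bound give the exponent.

For the converse, pass to a subsequence attaining the limit superior, and call its value $\mathcal E$. Fix a small $\delta>0$ and let $\nu=G^{-1}\sum_aP_a$. Partition $\mathcal X$ into cells $A_0,\dots,A_M$ of positive measure and a remainder $A_*$. Do this so that every $\log(dP_a/d\nu)$ oscillates by at most $\delta$ on each $A_i$, and $P_a(A_*)\le\delta$. Put $\lambda_i=\nu(\cdot\mid A_i)$ and $\pi_{a,i}=P_a(A_i)$. Then $P_a\ge e^{-\delta}\sum_i\pi_{a,i}\lambda_i$.

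Apply Proposition 3, and write $D(p\|\pi)=\sum_ip_i\log(p_i/\pi_i)$. By Stirling's formula, the common final state has probability at least $\exp(-n(D(p\|\pi_a)+\delta+o(1)))$ under $P_a$. The same holds for $p'$ under $P_b$. If $a\ne b$, that state is an error for one of them. Hence

$$\mathcal E-\delta\le\min_{p'-p\in N}\max\{D(p\|\pi_a),D(p'\|\pi_b)\},$$

where continuity removes the positivity restriction on $p,p'$.

Write the maximum as a maximum over weights $\tau,1-\tau$. Enforce the constraint by the multiplier term $\tau(1-\tau)f^\top(p-p')$, with $f\in N^\perp\subseteq\mathbb R^{M+1}$. The minimax theorem and the identity $\min_p\{D(p\|\pi)-f^\top p\}=-\log\sum_i\pi_ie^{f_i}$ turn the right side into

$$\sup_{0<\tau<1,\ f\in N^\perp}\Big\{-\tau\log\sum_i\pi_{a,i}e^{-(1-\tau)f_i}-(1-\tau)\log\sum_i\pi_{b,i}e^{\tau f_i}\Big\}.$$

Adding a constant to $f$ leaves this expression unchanged and can make the two sums equal. For each pair of classes, some $\tau$ and $f\in N^\perp$ thus make both sums at most $e^{-\mathcal E+2\delta}$.

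It remains to define the basis on $A_*$. Put $\omega_i=\min_a\pi_{a,i}$ and $\omega=\sum_i\omega_i$. Then $\omega\ge(\min_aP_a)(\mathcal X)-\delta$, which stays bounded away from zero as $\delta\to0$. Send $f\in N^\perp$ to the function equal to $f_i$ on $A_i$ and to $\sum_i\omega_if_i/\omega$ on $A_*$. The image is a basis of order at most $m$.

By Jensen's inequality, including $A_*$ multiplies each exponential moment by at most $1+\delta/\omega$. Therefore $E_m\ge\mathcal E-2\delta-\log(1+\delta/\omega)$. Let $\delta\to0$. □

## 6 Worked examples

**The Laplace family.** Let $\theta\in(0,1)$ be the location, so that $S_\theta=\operatorname{sgn}(x-\theta)$ and $I_\theta=1$. The sample median satisfies (1), so memory $1/2$ is fully efficient below the threshold. Above it, with $m=\lfloor2\beta\rfloor$,

$$\frac1{8e(m+2)}\le\inf_{\text{machines}}\ \sup_\theta\big(1-e_{\rm est}(\theta)\big)\le\frac2{m+1}.$$

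For the upper bound use the basis $\operatorname{sgn}(x-i/(m+1))$, $1\le i\le m$.

For the lower bound take the scores at $\theta=i/(2m+4)$, $1\le i\le2m+3$. Their $2m+2$ successive differences are orthogonal in $L^2[0,1]$, with squared norms $2/(m+2)$. By Bessel's inequality a space of dimension at most $m+1$ misses at least half the squared norm of one difference. One score is then at squared distance at least $1/(4(m+2))$ from that space. The density is at least $1/(2e)$ on $[0,1]$, and Theorem 1(a) gives the bound. So for small $\epsilon$, efficiency $1-\epsilon$ requires memory $\beta$ of order $1/\epsilon$, and this suffices.

**Order invariance is needed in Theorem 3.** On $\{1,\dots,G\}$ let $P_a=\frac34\delta_a+\frac14\mathrm{Unif}$. The Boyer–Moore algorithm [2] has $O(n)$ states and finds a majority element in any order. By Hoeffding's inequality its error is at most $e^{-n/8}$, even when $k_n=n$.

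In contrast, $E_1=O(G^{-2})$ for large $G=3q$. Given $\varphi$, sort its values and put $\Delta=\varphi_{2q+1}-\varphi_q$. Two adjacent symbols $a,b$ satisfy $0\le\varphi_b-\varphi_a\le\Delta/q$. Move mass at most $1/q$ of $P_a$ evenly from the lowest third of the symbols to the highest third. This gives a law $Q$ with $Q\varphi=P_b\varphi$ and $D(Q\|P_a)=O(q^{-2})$.

If $f\in V$ and $P_be^{\tau f}<1$, then $Qf=P_bf<0$. The entropy variational inequality gives $\log P_ae^{-(1-\tau)f}\ge-D(Q\|P_a)$. Hence $C_V(P_a,P_b)=O(q^{-2})$.

## 7 The termination corollary

**Corollary 1 (Exponential families from memory).** *Let the model be regular. Suppose $\log p_\theta(x)$ is continuously differentiable in $\theta$ for each $x$, with derivative $S_\theta(x)$. Let $k_n/(\sqrt n\log n)\to\infty$. Machines with memory $\beta$ and $e_{\rm est}\equiv1$ exist if and only if*

$$p_\theta=p_{\theta_0}\exp\Big(\sum_{i\le m}\eta_i(\theta)\varphi_i-A(\theta)\Big)\quad\text{a.e., for every }\theta,$$

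*with some $m\le2\beta$.*

*Proof.* By Theorem 1, such machines exist exactly when all scores lie in one basis $V$ of order at most $2\beta$. A finite-dimensional space is closed under almost-everywhere limits. Riemann sums and difference quotients then show that $V$ contains all scores if and only if it contains all the functions $\log(p_\theta/p_{\theta_0})$. □

The memory is thus set by the length of the expansion. The scalar model $\mathcal N(\theta,\theta^2)$, $\theta>0$, needs exactly memory $1$. Student and Cauchy location scores at distinct parameters have distinct complex poles, so they span an infinite-dimensional space. Above the threshold, no finite $\beta$ is fully efficient for these families.

## 8 Limitations

**The width of the threshold.** The exponent $1/2$ and the memory constants are exact. Disorder between the orders $\sqrt n$ and $\sqrt n\log n$ is not covered. The logarithm arises because the word in Proposition 1 offers $J\asymp\log n$ scales and the adversary uses only one.

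**Local efficiency.** Theorem 1(a) applies also to decoders that do not know the centre. The constructions in Theorems 1(b) and 2 use the centre, in particular to undo the modular reduction. We do not determine the extra memory needed to find it.

**Scope of the model.** The machines are deterministic and make one pass. Private randomness is not covered. The basis in Theorem 1(a) comes from compactness, so the proof gives no finite-sample rate. The optimal classification exponent of order-dependent machines under arbitrary order remains open.

## 9 Conclusion

In random order, a fixed basis is one design among many, and adaptive designs can beat it. With slightly more than $\sqrt n\log n$ misplaced observations, its captured fraction describes exactly the local efficiency available to deterministic one-pass inference in logarithmic memory. The price per basis function is $\frac12\log_2n$ bits for local estimation and testing, and $\log_2n$ bits for order-invariant classification.
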